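# Global convergence of Riemannian Zhang–Hager-type line search methods with degenerating search directions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Riemannian backtracking methods with a Zhang–Hager-type test. Under a Lipschitz assumption, Oviedo proved that the gradients tend to zero if the search directions give sufficient descent and are bounded by a fixed multiple of the gradient norm. Keeping that assumption, we show that for Kurdyka–Łojasiewicz (KL) objectives and iterates in a compact set, this multiple may grow like $k^{1/3}$. Alternatively, it suffices to impose the two conditions when $k$ is a perfect square and to take arbitrary descent directions otherwise. Both exponents are optimal, even for trigonometric polynomials. More generally, we give a necessary and sufficient condition on an arbitrary sequence of direction bounds. Finally, for each individual real analytic objective on a compact connected analytic manifold, with stationary set of codimension at least two, we determine the exact power of $k$ at which the directions may degenerate.

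**Keywords** Non-monotone line search · Riemannian manifolds · angle condition · Kurdyka–Łojasiewicz inequality · global convergence.

**Mathematics Subject Classification (2010)** 65K05 · 90C30 · 90C26 · 32B20.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathcal M}F(x),\tag{1}$$

where $\mathcal M$ is a Riemannian manifold and $F$ is continuously differentiable. Eigenvalue computation, joint diagonalization and low-rank matrix completion lead to problems of this form [2,14]. A line-search method moves from $x_k$ along a tangent direction $z_k$ and returns to $\mathcal M$ through a retraction. Its convergence depends on how closely $z_k$ is tied to the Riemannian gradient $g_k=\nabla_{\mathcal M}F(x_k)$.

In the Euclidean case, Zhang and Hager [17] proposed to compare the trial value with a weighted mean of the previous objective values. They proved that $\|g_k\|\to0$ when

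$$\langle g_k,z_k\rangle\le-c_1\|g_k\|^2,\qquad \|z_k\|\le c_2\|g_k\|.\tag{2}$$

Oviedo [14, Theorem 1] extended this result to manifolds, for a test that also contains the quadratic term of [18]. When the directions deteriorate with $k$, the classical conclusions are weaker. Zoutendijk's argument [13, Section 3.2] gives $\liminf\|g_k\|=0$ if the squared cosines of the angles between $z_k$ and $-g_k$ have a divergent sum. Similarly, only the lower limit is obtained in [17] when $\|z_k\|^2$ may grow linearly. Such a conclusion does not exclude non-stationary accumulation points.

A second group of results uses the inequalities of Łojasiewicz [12] and Kurdyka [10] to prove convergence of the iterates. Monotone line searches are treated in [1,16]. Variable coefficients in the decrease and relative error conditions are allowed in [7], provided that their product stays away from zero. Qian, Tao, Pan and Qi [15] handled the Zhang–Hager rule, Kanzow and Lehmann [9] treated it for nonsmooth functions on submanifolds, and the max-type rule was recently studied in [11]. In their applications to line searches, these analyses use uniformly gradient-related directions and show that the sequence has finite length. That route is closed for the directions considered here, because the iterates can diverge as soon as $c_2$ grows like a positive power of $k$ (Remark 3).

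In this work, we determine how far (2) can be relaxed while keeping the full limit $\|g_k\|\to0$. We measure the guaranteed quality of $z_k$ by a number $\gamma_k\in[0,1]$, essentially a lower bound for the cosine, and define

$$W_k=1+\sum_{j<k}\gamma_j^2,\qquad e_k=\inf_{N\ge1}\max\Big\{\frac1N,\ W_{k+N}-W_k\Big\}.\tag{3}$$

The number $W_k$ measures the progress forced so far. The number $e_k$ measures the least decrease that must be paid for being at a point with a large gradient at time $k$. Under the smoothness assumption of [14], we prove that the gradients tend to zero along all bounded runs on all KL functions if and only if

$$\liminf_{k\to\infty}e_kW_k>0 .$$

For $\gamma_k=(k+1)^{-\beta}$ this means $\beta\le1/3$, whereas Zoutendijk's condition is $\beta\le1/2$. We also obtain the exact condition for each KL exponent in $[1/2,1)$.

For a single analytic function on a compact connected analytic manifold, with stationary set of codimension at least two, the exact range is $\beta<1/(1+2\theta_F)$. Here $\theta_F$ is the Łojasiewicz exponent on those components of level sets that contain both stationary and non-stationary points. If there is no such component, the range is $\beta\le1/2$.

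The paper proceeds as follows. Section 2 collects the geometric tools, and Section 3 states the method and the new direction assumption. Section 4 proves global convergence. Section 5 shows that our conditions are necessary, and Section 6 treats individual objective functions. Conclusions are drawn in Section 7.

## 2 Elements of Riemannian manifolds and KL functions

Throughout, $\mathcal M$ is finite-dimensional and without boundary, and we omit the base point from inner products and norms. We fix a retraction, that is, a smooth map $R:T\mathcal M\to\mathcal M$ with $R_x(0_x)=x$ and $DR_x(0_x)=\mathrm{id}$ [2]. On $\mathbb R^n$ we use $R_x(\xi)=x+\xi$. A sequence is called *bounded* if it lies in a compact set. The letter $A$ denotes a positive constant that may change between occurrences, and $\asymp$ means equality up to positive constant factors.

For $x$ in a fixed compact set and a fixed $\kappa>0$, the smoothness of $R$ gives

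$$\|DR_x(\xi)\|\le1+A\|\xi\|\qquad\text{whenever }\|\xi\|\le\kappa.\tag{4}$$

By the inverse function theorem, every $x'$ close enough to $x$, uniformly on the compact set, can be written as

$$x'=R_x(\xi)\quad\text{with}\quad\|\xi\|\le2\operatorname{dist}(x,x').\tag{5}$$

**Definition 1 ([5,10])** The function $F$ has the *KL property* at $\bar x$ if there is a continuous concave function $\varphi$ on some $[0,\epsilon)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\epsilon)$, such that
$$\varphi'(F(x)-F(\bar x))\,\|\nabla_{\mathcal M}F(x)\|\ge1$$
for all $x$ near $\bar x$ with $F(x)>F(\bar x)$. It is a *KL function* if this holds at every point.

We use this inequality in a normalized form.

**Definition 2** A *gauge* is a $C^1$ function $\psi:(0,1]\to(0,1]$ such that
$$0\le r\psi'(r)\le2\psi(r),\qquad\psi(r)\le\sqrt r,\qquad\int_0^1\frac{dr}{\psi(r)}<\infty .$$
We say that $F$ *has gauge $\psi$ at $\bar x$* if, for some $c>0$,
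$$\|\nabla_{\mathcal M}F(x)\|\ge c\,\psi(F(x)-F(\bar x))$$
for all $x$ near $\bar x$ with $F(x)>F(\bar x)$. If $\psi(r)=r^\theta$ with $\theta\in[1/2,1)$, we say that $F$ *has exponent $\theta$* at $\bar x$.

A gauge is nondecreasing and satisfies $\psi(r/2)\ge\psi(r)/4$. Having a gauge implies the KL property, with $\varphi'=1/(c\psi)$. A real analytic function has some exponent $\theta<1$ at every point [12]. With each gauge we associate the strictly decreasing function

$$\Phi(r)=1+\int_r^1\frac{dt}{\psi(t)^2}\quad(0<r\le1),\qquad\Phi(0)=+\infty .$$

**Lemma 1** *(a) For every gauge, $\Phi(r/2)\le A\Phi(r)$, and $r\Phi(r)\to0$ as $r\downarrow0$.*

*(b) If $F$ is constant on a compact set $X$ and has the KL property at each of its points, then $F$ has a common gauge at all points of $X$.*

*Proof* (a) We have $\Phi(r/2)=\Phi(1/2)+\frac12\int_r^1\psi(t/2)^{-2}dt\le(\Phi(1/2)+8)\Phi(r)$. Moreover, $r/\psi(r)\le\int_0^rdt/\psi(t)\to0$. Hence $\psi(r)^{-2}=o(r^{-2})$, and integration gives $\Phi(r)=o(1/r)$.

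(b) As in [5, Lemma 6], cover $X$ by finitely many KL neighborhoods and let $\varphi$ be the sum of the corresponding functions near $0$. Extend $\varphi$ affinely to $[0,1]$ and set
$$\frac1{\psi(r)}=r^{-1/2}+\frac2{r^2}\int_0^rt\varphi'(t)\,dt=r^{-1/2}+2\int_0^1t\varphi'(tr)\,dt .$$
The first expression shows that $\psi$ is $C^1$ and that $r^2/\psi(r)$ is nondecreasing. The second shows that $1/\psi$ is nonincreasing, integrable, and at least $\max\{r^{-1/2},\varphi'(r)\}$. ∎

## 3 Riemannian line-search methods with degenerating directions

We keep the step-size test of [14],

$$F(R_{x_k}(\alpha z_k))\le C_k+\rho_1\alpha\langle g_k,z_k\rangle-\rho_2\alpha^2\|z_k\|^2,\tag{6}$$

and change only the requirement on the directions. Let $\{\gamma_k\}\subset[0,1]$ be any sequence.

**Direction Assumption.** There is $c_0>0$ such that, for all $k$, $\langle g_k,z_k\rangle<0$ and

$$\langle g_k,z_k\rangle\le-c_0\,\gamma_k\|g_k\|\max\{\|z_k\|,\ \gamma_k\|g_k\|\}.\tag{7}$$

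If $\gamma_k=0$, every descent direction is allowed. The assumption holds in particular when

$$\langle g_k,z_k\rangle\le-c_1\|g_k\|^2,\qquad\gamma_k\|z_k\|\le c_2\|g_k\|,\tag{8}$$

and (2) is the case $\gamma_k\equiv1$ of (8).

**Algorithm 1** Riemannian line-search method.

**Require:** $x_0\in\mathcal M$, $0<\alpha_m\le\alpha_M$, $\eta\in[0,1)$, $\rho_1,\rho_2,\delta\in(0,1)$, $Q_0=1$, $C_0=F(x_0)$.

For $k=0,1,\dots$, as long as $g_k\ne0$:

1. Choose $z_k\in T_{x_k}\mathcal M$ according to the Direction Assumption, and choose $\alpha_k\in[\alpha_m,\alpha_M]$.
2. While (6) fails for $\alpha=\alpha_k$, replace $\alpha_k$ by $\delta\alpha_k$.
3. Set $s_k=\alpha_kz_k$ and $x_{k+1}=R_{x_k}(s_k)$.
4. Set $Q_{k+1}=\eta Q_k+1$ and $C_{k+1}=(\eta Q_kC_k+F(x_{k+1}))/Q_{k+1}$.

The parameters $\alpha_m,\alpha_M,\eta,\rho_1,\rho_2,\delta$ are arbitrary and remain fixed. A *run* is any infinite sequence that Algorithm 1 can generate. The constants $c_0,c_1,c_2$ may depend on the run.

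*Remark 1* The numbers in (3) satisfy $0\le e_k\le\min\{1,\sum_{j\ge k}\gamma_j^2\}$. If $W_k\to\infty$, the infimum defining $e_k$ is attained and positive.

## 4 Global convergence

Let $\hat F_x=F\circ R_x$ be the pullback of $F$ to $T_x\mathcal M$. We work under the hypothesis of [14], which holds for every $C^2$ function on a compact manifold.

**Assumption 1.**

1. $F$ is bounded below on $\mathcal L=\{x:F(x)\le F(x_0)\}$.
2. There are $L,\kappa>0$ such that $\|\nabla\hat F_x(\xi)-\nabla\hat F_x(0_x)\|\le L\|\xi\|$ for $x\in\mathcal L$ and $\|\xi\|\le\kappa$.

For such $x$ and $\xi$, integration yields

$$|\hat F_x(\xi)-F(x)-\langle\nabla_{\mathcal M}F(x),\xi\rangle|\le\tfrac L2\|\xi\|^2.\tag{9}$$

Assumption 1 is in force in Lemmas 2–4. The first of them follows the arguments of [14,17].

**Lemma 2** *Along every run, $F(x_k)\le C_k$, and both sequences tend to a finite limit $C^*$. The numbers $r_k=C_k-C^*$ are positive and, for some $a>0$ and all $k$,*

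$$r_k-r_{k+1}\ge(1-\eta)(C_k-F(x_{k+1}))\ge a\big(\|s_k\|^2+\gamma_k^2\|g_k\|^2\big).\tag{10}$$

*Proof* If $F(x_k)\le C_k$, the backtracking stops because $z_k$ is a descent direction, and then $F(x_{k+1})\le C_{k+1}<C_k$. By induction, the run stays in $\mathcal L$ and $C_k$ decreases strictly to a finite limit. Since $C_k-C_{k+1}=(C_k-F(x_{k+1}))/Q_{k+1}$ and $Q_{k+1}\le(1-\eta)^{-1}$, the first inequality in (10) holds and $F(x_k)\to C^*$. By (6),
$$C_k-F(x_{k+1})\ge\rho_1|\langle g_k,s_k\rangle|+\rho_2\|s_k\|^2 .$$
In particular, $\|s_k\|\le\delta\kappa$ for all large $k$. Consider such an index.

If the first trial is accepted, (7) gives $|\langle g_k,s_k\rangle|\ge\alpha_mc_0\gamma_k^2\|g_k\|^2$. Otherwise $s_k/\delta$ was rejected. Then (9), $F(x_k)\le C_k$ and (7) give
$$(L/2+\rho_2)\|s_k\|^2>\delta(1-\rho_1)|\langle g_k,s_k\rangle|\ge\delta(1-\rho_1)c_0\gamma_k\|g_k\|\|s_k\|,$$
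so that $\gamma_k\|g_k\|\le A\|s_k\|$. In both cases (10) follows. Decreasing $a$ takes care of the finitely many remaining indices. ∎

The next estimate bounds each individual gradient, including those at which $\gamma_k=0$. It is a quantitative version of the exit-time argument used for trust-region methods [13, Chapter 4].

**Lemma 3** *Along every bounded run, $e_k\min\{1,\|g_k\|^2\}\le Ar_k$ for all large $k$.*

*Proof* Put $b_j=\min\{1,\|g_j\|\}$. Since $\nabla\hat F_{x_j}(s_j)=DR_{x_j}(s_j)^*g_{j+1}$, Assumption 1 and (4) imply, for large $j$,
$$\|g_j\|-L\|s_j\|\le(1+A\|s_j\|)\|g_{j+1}\| .$$
Distinguishing whether $\|g_{j+1}\|\ge1$, we obtain $b_{j+1}\ge b_j-L'\|s_j\|$ for some $L'\ge1$.

Fix a large $k$. If $b_j\ge b_k/2$ for all $j\ge k$, then (10) and Remark 1 give $r_k\ge ab_k^2e_k/4$. Otherwise, let $N\ge1$ be the least integer with $b_{k+N}<b_k/2$. Then $\sum_{j=k}^{k+N-1}\|s_j\|\ge b_k/(2L')$. Summing (10) over these indices and applying the Cauchy–Schwarz inequality, we arrive at
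$$r_k\ge a\Big(\frac{b_k^2}{4L'^2N}+\frac{b_k^2}4(W_{k+N}-W_k)\Big)\ge\frac a{4L'^2}\,b_k^2e_k .\qquad∎$$

It remains to bound $r_k$. Rates expressed through a primitive of $\varphi'^2$ appear in [7]. Splitting the indices by comparing objective values with reference values is an idea of [15].

**Lemma 4** *If a run is bounded and $F$ has gauge $\psi$ at each of its accumulation points, then $W_k\le A\Phi(r_k)$ for all large $k$.*

*Proof* The accumulation points form a compact set on which $F=C^*$. A finite covering provides $c>0$ and $k_0$ such that, for $j\ge k_0$, we have $r_{j-1}\le1$, and $\|g_j\|\ge c\psi(F(x_j)-C^*)$ whenever $F(x_j)>C^*$.

If $F(x_j)-C^*\ge r_j/2$, then $\|g_j\|\ge c\psi(r_j)/4$, and (10) gives
$$\Phi(r_{j+1})-\Phi(r_j)\ge\frac{r_j-r_{j+1}}{\psi(r_j)^2}\ge\frac{ac^2}{16}\gamma_j^2 .$$
Otherwise $C_{j-1}-F(x_j)\ge r_{j-1}/2\ge\psi(r_{j-1})^2/2$, and (10) gives $\Phi(r_j)-\Phi(r_{j-1})\ge(1-\eta)/2$.

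Thus $\gamma_j^2\le A(\Phi(r_{j+1})-\Phi(r_{j-1}))$ in both cases. Summing over $k_0\le j<k$ and using $\Phi\ge1$ proves the claim. ∎

We can now state the convergence theorem. Case (a) recovers [14, Theorem 1]. In cases (b) and (c), the $\gamma_k$ may tend to zero or vanish.

**Theorem 1** *Suppose that Assumption 1 holds and let $\{x_k\}$ be a run. Then*
$$\lim_{k\to\infty}\|\nabla_{\mathcal M}F(x_k)\|=0$$
*in each of the following cases.*

*(a) $\inf_k\gamma_k>0$.*

*(b) The run is bounded, $F$ has gauge $\psi$ at its accumulation points, and*

$$\lim_{k\to\infty}\frac{\Phi(e_k)}{W_k}=0.\tag{11}$$

*(c) The run is bounded, $F$ has the KL property at its accumulation points, and $\liminf_ke_kW_k>0$. In this case $e_kW_k\|g_k\|^2\to0$.*

*Proof* (a) By (10), $\sum_k\gamma_k^2\|g_k\|^2<\infty$.

(b) Suppose that $\|g_k\|$ stays away from zero along a subsequence. By Lemma 3, there is $\lambda\in(0,1]$ such that $r_k\ge\lambda e_k$ for its large indices. Lemma 4 and repeated use of Lemma 1(a) give $W_k\le A\Phi(e_k)$ for these indices, which contradicts (11).

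(c) Lemma 1(b) supplies a gauge at the accumulation points. By Lemmas 3, 4 and 1(a),
$$e_kW_k\min\{1,\|g_k\|^2\}\le Ar_k\Phi(r_k)\to0 .$$
Since $\liminf e_kW_k>0$, both assertions follow. ∎

## 5 Necessity of the conditions

We now show that (11) cannot be weakened, for any gauge and any values of the parameters. We first give a way to recognize runs. Consider a function $f$ and points $p_{k+1}=R_{p_k}(d_k)$, and put $\Delta_k=f(p_k)-f(p_{k+1})$. The relevant conditions are

$$\Delta_k>0,\qquad\Delta_k\ge K\|d_k\|^2,\qquad\Delta_k\ge\nu\gamma_k^2\|\nabla f(p_k)\|^2\qquad\text{for all }k,\tag{12}$$

where $K,\nu>0$.

**Lemma 5** *Let $f$ satisfy Assumption 1 with $x_0=p_0$. Suppose that $\|d_k\|\le\kappa$ and that (12) holds with $K=4(L+1)/(1-\rho_1)$.*

*(a) The sequence $\{p_k\}$ is a run for $f$.*

*(b) Suppose also that $\mathcal M=\mathbb R^n$, that $\nabla f$ is globally $L$-Lipschitz, and that $\Delta_{k+1}\ge q\Delta_k$ with $q=(1+\eta)/2$. Then $F(p,u)=f(p)$ has a run $x_k=(p_k,u_k)$ in $\mathbb R^{n+1}$ that satisfies (8) with $c_1=1$. The increments $u_{k+1}-u_k$ have fixed absolute values $\asymp\sqrt{\Delta_k}$, and their signs can be chosen freely.*

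*Proof* Put $m_k=-\langle\nabla f(p_k),d_k\rangle$. By (9), $|m_k-\Delta_k|\le(1-\rho_1)\Delta_k/8$. Consequently,

$$m_k\ge\Delta_k/2,\qquad\Delta_k-\rho_1m_k\ge(1-\rho_1)\Delta_k/2\ge2(L+1)\|d_k\|^2.\tag{13}$$

(a) Take $z_k=d_k/\alpha_m$ and the first trial $\alpha_m$. This trial is accepted, by (13) and $C_k\ge f(p_k)$. Moreover, (12) gives $2m_k\ge\nu\gamma_k^2\|g_k\|^2$ and $2m_k\ge\sqrt{\nu K}\,\gamma_k\|g_k\|\|d_k\|$. This proves (7).

(b) The values $f(p_k)$ determine $C_k$. Put $E_k=C_k-f(p_{k+1})$. Then $E_0=\Delta_0$ and $E_k=\Delta_k+(1-1/Q_k)E_{k-1}$, where $0\le1-1/Q_k\le\eta$. Hence $\Delta_k\le E_k\le\Delta_k/(1-\eta/q)$.

Define $S_k>0$ by $\rho_2S_k^2=E_k-\rho_1m_k$. By (13), $S_k^2\asymp\Delta_k$ and $\rho_2S_k^2\ge2(L+1)\|d_k\|^2$. Set
$$s_k=\Big(d_k,\ \pm\sqrt{S_k^2-\|d_k\|^2}\Big).$$
The function
$$\lambda\mapsto f(p_k+\lambda d_k)-C_k+\rho_1\lambda m_k+\rho_2\lambda^2S_k^2$$
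is strictly convex, nonpositive at $0$, and zero at $1$. Therefore (6) accepts $s_k$ and rejects $\lambda s_k$ for every $\lambda>1$.

Let $\alpha_k$ be the largest number $\alpha_m\delta^j$, $j\ge0$, with $\alpha_k\|g_k\|^2\le m_k$, and put $z_k=s_k/\alpha_k$. Backtracking from $\alpha_m$ returns exactly $\alpha_k$, and $\langle g_k,z_k\rangle\le-\|g_k\|^2$.

Finally, $m_k^2\le\|g_k\|^2\|d_k\|^2\le\|g_k\|^2m_k$, so $m_k\le\|g_k\|^2$. It follows that $\alpha_k\ge\min\{\alpha_m,\delta\}\,m_k/\|g_k\|^2$. Thus $\|z_k\|\le A\|g_k\|^2/\sqrt{\Delta_k}$, and the last inequality in (12) yields (8). ∎

The next lemma constructs a sequence that waits near a saddle point. Whenever $e_k$ is small enough, it makes an excursion of fixed size, almost along a level curve.

**Lemma 6** *Let $\psi$ be a gauge for which (11) fails. Let $h:[0,b]\to[0,1]$ be convex with an $\ell$-Lipschitz derivative. Suppose that $h(0)=0$ and $0<h'\le B\psi(h)$ on $(0,b]$, and put $f(t,y)=h(t)-h(y)$. Then, for every $K>0$ and $q\in[1/2,1)$, there is a sequence $\{p_k\}\subset[0,b]^2$ that satisfies (12) for some $\nu>0$, together with*
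$$\Delta_{k+1}\ge q\Delta_k,\qquad\limsup_{k\to\infty}\|\nabla f(p_k)\|>0 .$$

*Proof* Fix $c>0$ such that $\Phi(e_k)\ge cW_k$ for infinitely many $k$. Choose $\mu>0$, and then $\sigma\in(0,b/2]$, so small that
$$10\mu K\le1,\qquad1-3\ell\mu\ge\sqrt q,\qquad\mu':=\frac{\mu B^2}{1-q}\le\min\Big\{\frac14,\frac c{32}\Big\},$$
$$6\sigma b\le\mu,\qquad(4\mu\ell^2+6/\mu)\sigma^2\le(1-q)/2 .$$
For $0<r\le h(\sigma)$ and $0\le y\le\sigma$, let $\tau(r,y)=h^{-1}(r+h(y))$. By convexity, $y<\tau\le2\sigma$ and $0\le\partial_y\tau=h'(y)/h'(\tau)\le1$.

*Step 1: the recursion.* We describe $p_k=(t_k,y_k)$ through $y_k$ and the value $f_k=f(p_k)$, so that $t_k=\tau(f_k,y_k)$. With $G_k=h'(t_k)$, we have $G_k^2\le\|\nabla f(p_k)\|^2\le2G_k^2$.

Start from $y_0=0$, $f_0=\min\{h(\sigma),1/4\}$ and $\Delta_{-1}=\mu G_0^2$. Once $y_{k+1}\in[0,\sigma]$ is chosen, set
$$P_k=\max\{\mu\gamma_k^2G_k^2,\ (y_{k+1}-y_k)^2/\mu\},\qquad\Delta_k=\max\{q\Delta_{k-1},P_k\},\qquad f_{k+1}=f_k-\Delta_k .$$
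The numbers $v_k=f_k-q\Delta_{k-1}/(1-q)$ satisfy $v_k\le f_k$ and

$$0\le v_k-v_{k+1}=\frac{\Delta_k-q\Delta_{k-1}}{1-q}\le\frac{P_k}{1-q}.\tag{14}$$

Call the move *admissible* if $|y_{k+1}-y_k|\le\mu G_k$ and $v_{k+1}>0$. We claim that admissible moves preserve the inequality $q\Delta_{k-1}\le\mu G_k^2$ and satisfy (12) with $\nu=\mu/2$.

Indeed, for such a move $\Delta_k\le\mu G_k^2$. Hence $\xi=\sqrt{\mu\Delta_k}$ satisfies $|y_{k+1}-y_k|\le\xi\le\mu G_k$ and $G_k\xi\ge\Delta_k$. The number $\tilde t=\tau(f_k,y_{k+1})$ is within $\xi$ of $t_k$. Since $G_k\le\ell t_k$, we have $t_k-3\xi>0$, and on $[t_k-3\xi,b]$,
$$h'\ge(1-3\ell\mu)G_k\ge\sqrt q\,G_k\ge G_k/2 .$$
It follows that $h(\tilde t-2\xi)\le h(\tilde t)-\Delta_k=h(t_{k+1})\le h(\tilde t)$, whence $|t_{k+1}-t_k|\le3\xi$. Thus $\|d_k\|^2\le10\mu\Delta_k\le\Delta_k/K$ and $\mu G_{k+1}^2\ge q\mu G_k^2\ge q\Delta_k$. The other two inequalities in (12) hold by the definition of $\Delta_k$.

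*Step 2: waiting.* Suppose that $y_k=y_{k+1}=0$. Then $G_k^2\le B^2\psi(f_k)^2\le B^2f_k$. Therefore $v_k\ge(1-\mu')f_k$ and, by (14),
$$v_k-v_{k+1}\le\mu'\gamma_k^2\psi(f_k)^2\le\mu'f_k .$$
So $v_{k+1}\ge f_k/2$, the move is admissible, and

$$\Phi(v_{k+1})-\Phi(v_k)\le\frac{v_k-v_{k+1}}{\psi(f_k/2)^2}\le16\mu'\gamma_k^2\le\frac c2\gamma_k^2.\tag{15}$$

If $\{W_k\}$ is bounded, we wait forever. Then $v_k$, and hence $G_k$, stays away from zero, and the lemma is proved.

*Step 3: excursions.* Assume that $W_k\to\infty$. By (15), after waiting long enough we reach an index $k$ with $\Phi(v_k)\le cW_k\le\Phi(e_k)$. Put $V=v_k$, so that $e_k\le V\le1/4$. By Remark 1, there is $N\ge1/V$ with $W_{k+N}-W_k\le V$. Let $n=\lfloor N/2\rfloor\ge1/(3V)$. We raise $y$ from $0$ to $\sigma$ in $n$ equal steps and bring it back in $n$ equal steps.

As long as $v_j\ge V/2$, convexity gives $G_j\ge h(t_j)/t_j\ge V/(2b)$, and so $\sigma/n\le3\sigma V\le\mu G_j$. Since $G_j\le2\ell\sigma$, every partial sum of the $P_j$ during the excursion is at most
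$$4\mu\ell^2\sigma^2V+\frac{2\sigma^2}{n\mu}\le(4\mu\ell^2+6/\mu)\sigma^2V\le(1-q)V/2 .$$
By (14) and induction, $v_j\ge V/2$ throughout, and all $2n$ moves are admissible. At the turning point, $\|\nabla f(p_{k+n})\|\ge h'(\sigma)$. We then wait again and repeat indefinitely, with the same $\sigma$. ∎

**Theorem 2** *Let $\psi$ be a gauge for which (11) fails. Then there is a bounded function $F:\mathbb R^3\to\mathbb R$, with a Lipschitz gradient and with gauge $\psi$ at every point, that has a bounded run satisfying (8) and $\limsup_k\|g_k\|>0$.*

*If $\psi(r)=r^{1-1/p}$ with $p$ a positive even integer, one can take $F(t,y,u)=\sin^pt-\sin^py$. This also gives an example on a flat torus.*

*Proof* Let $h:[0,b]\to[0,1]$ be the inverse of $r\mapsto\int_0^rdt/\psi(t)$. Then $h'=\psi(h)$ and $0\le h''=\psi'(h)\psi(h)\le2$ on $(0,b]$. Extend $h$ by $h'(t)=h'(b)\exp(b-t)$ for $t\ge b$, and then to an even function.

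The function $F(t,y,u)=h(t)-h(y)$ is bounded, has a Lipschitz gradient, and is stationary only where $t=y=0$. Near such a point, $F>0$ implies $\|\nabla F\|\ge\psi(h(t))\ge\psi(F)$. Hence $F$ has gauge $\psi$ everywhere. Lemmas 6 and 5(b) provide the run. It is bounded if each increment of $u_k$ is directed towards $0$.

In the second case, take $h(t)=\sin^pt$, $b=\pi/4$ and $B=p$. At every stationary point $\bar t$ of $h$, the difference $h(t)-h(\bar t)$ vanishes to order $p$ or $2$. Therefore $|h(t)-h(\bar t)|^{1-1/p}\le A|h'(t)|$ near every $\bar t\in\mathbb R$. Adding these inequalities for the two variables shows that $F$ has exponent $1-1/p$ everywhere. The same two lemmas finish the proof. ∎

Let us call $\{\gamma_k\}$ *safe* for a class of functions if $\|g_k\|\to0$ along every bounded run, for every problem in the class that satisfies Assumption 1.

**Corollary 1** *A sequence $\{\gamma_k\}\subset[0,1]$ is safe for a class below if and only if it satisfies the condition in the second column. The same is true if only runs satisfying (8) are considered.*

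| Class | Condition | Case $\gamma_k=(k+1)^{-\beta}$, $\beta\ge0$ |
|---|---|---|
| KL functions | $\liminf e_kW_k>0$ | $\beta\le1/3$ |
| Real analytic functions | $e_kW_k^{1+\epsilon}\to\infty$ for all $\epsilon>0$ | $\beta\le1/3$ |
| Exponent $\theta\in(1/2,1)$ at every point | $e_k^{2\theta-1}W_k\to\infty$ | $\beta<1/(1+2\theta)$ |
| Exponent $1/2$ at every point | $W_k/\log k\to\infty$ | $\beta<1/2$ |

*Proof* If $\{W_k\}$ is bounded, all four conditions fail by Remark 1. So does (11) for every gauge, and Theorem 2 applies. Assume from now on that $W_k\to\infty$.

*First row.* Sufficiency is Theorem 1(c). If the condition fails, choose $k_1<k_2<\cdots$ such that $\epsilon_i=e_{k_i}$ satisfies $\epsilon_iW_{k_i}\le4^{-i}/81$. Define
$$\frac1{\psi(r)}=r^{-1/2}+\sum_{i\ge1}\frac{2^{-i}\epsilon_i}{(r+\epsilon_i)^2}.$$
The right-hand side is $C^1$, decreasing and integrable, and its product with $r^2$ is increasing. Hence $\psi$ is a gauge. Integration over $[\epsilon_i,2\epsilon_i]$ gives $\Phi(\epsilon_i)\ge4^{-i}/(81\epsilon_i)\ge W_{k_i}$, so Theorem 2 applies.

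*Second and third rows.* For $\psi(r)=r^\theta$ with $\theta>1/2$, we have $\Phi(r)\asymp r^{1-2\theta}$. Theorems 1(b) and 2 give the third row. An analytic function has a common exponent $\theta\in(1/2,1)$ at the accumulation points of a bounded run. Conversely, Theorem 2 provides analytic examples with $\theta$ arbitrarily close to $1$. This gives the second row.

*Fourth row.* Here (11) reads $\log(1/e_k)=o(W_k)$. Suppose first that $W_k/\log k\to\infty$, and let $N$ attain the infimum in (3). Then $W_{k+N}\le W_k+1$, so
$$\log(1/e_k)\le\log(k+N)=o(W_{k+N})=o(W_k).$$
Conversely, fix $\epsilon>0$ and suppose that $e_k\ge\exp(-\epsilon W_k)$ for $k\ge k_0$. Given $n>k_0$, put $u=\exp(-\epsilon W_n)$. Each block of $\lfloor1/u\rfloor+1$ consecutive indices starting in $[k_0,n]$ contributes at least $u$ to $\sum\gamma_j^2$. Thus $n\le k_0+(2/u)(1+W_n/u)$, and $\limsup(\log n)/W_n\le2\epsilon$.

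*Last column.* Let $\beta\le1/2$. For $N=\lceil(k+1)^\beta\rceil$, both terms in the maximum in (3) are of order $k^{-\beta}$. One decreases and the other increases with $N$, so $e_k\asymp k^{-\beta}$. Finally, $W_k\asymp k^{1-2\beta}$ for $\beta<1/2$, and $W_k\asymp\log k$ for $\beta=1/2$. ∎

*Remark 2* Consider bounded runs on KL functions under Assumption 1.

- The constant $c_2$ in (2) may be replaced by $c_2(k+1)^\beta$ with $0\le\beta\le1/3$. Theorem 1(c) then gives the last-iterate rate $\|g_k\|=o(k^{-(1-3\beta)/2})$.
- The conjugate descent method of [14, Section 5] has sufficient descent directions with $\|z_{k+1}\|\le(1+\mu_k)\|g_{k+1}\|$. Its parameters $\mu_k$, assumed bounded there, may therefore be $O(k^{1/3})$.
- Suppose that (2) is imposed only at the indices $\lfloor j^p\rfloor$, where $p\ge1$, with arbitrary descent directions elsewhere. Take $\gamma_k=1$ at these indices and $\gamma_k=0$ otherwise. In the $j$-th gap, $W_k\asymp j$ and the least value of $e_k$ is of order $j^{1-p}$. Hence the schedule is safe, for KL or for analytic functions, exactly when $p\le2$.

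*Remark 3* The iterates need not converge in this regime. Let $\gamma_k=(k+1)^{-\beta}$ with $\beta>0$. Take an even $p\ge1/\beta$, the function $f(t)=\sin^pt$, and the points $(k+k_0)^{-1/p}$. Then
$$\Delta_k\asymp k^{-2},\qquad\Delta_{k+1}/\Delta_k\to1,\qquad|d_k|^2\asymp k^{-2-2/p},\qquad|f'|^2\asymp k^{-2+2/p}.$$
So Lemma 5(b) applies when $k_0$ is large. The increments of $u_k$ are of order $1/k$, and suitable signs make $\{u_k\}$ bounded and divergent.

*Remark 4* Under Assumption 1 alone, no sequence $\gamma_k\to0$ guarantees $\|g_k\|\to0$. Some further hypothesis, such as those in Theorem 1(b,c), is therefore needed.

To see this, choose disjoint blocks $I_i$ of $2^{i+1}$ consecutive indices on which $\gamma_k\le2^{-i}$. For a small $\mu>0$, put $G_k=\max_i2^{-i}(1+\mu)^{-\operatorname{dist}(k,I_i)}$ and $t_{k+1}=t_k-\mu G_k$. Then $\sum G_k=\infty$, $\sum G_k^2<\infty$ and $|G_{k+1}-G_k|\le\mu G_k$. Let $h'$ interpolate the values $h'(t_k)=G_k$ linearly and be constant on $[t_0,\infty)$. The function $f(t,y,w)=h(t)+\sin y\sin w$ is bounded below and has a $1$-Lipschitz gradient.

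Let $y_k$ go from $0$ to $\mu$ and back in equal steps during each block, and let it vanish elsewhere. The points $p_k=(t_k,y_k,0)$ satisfy
$$\Delta_k\ge\mu G_k^2/2,\qquad\|d_k\|^2\le2\mu^2G_k^2,\qquad\gamma_k^2\|\nabla f(p_k)\|^2\le2G_k^2 .$$
By Lemma 5(a) they form a run, and $\limsup\|g_k\|\ge\sin\mu$.

## 6 Exact conditions for an individual objective function

Corollary 1 describes the worst case over a class. We now fix the manifold, the retraction and the objective, and let only the run vary. The first result covers Morse–Bott functions with a saddle point, such as the Rayleigh quotient on the sphere for a symmetric matrix with at least three distinct eigenvalues.

**Corollary 2** *Let $\mathcal M$ be compact, and let $F$ be $C^\infty$ with exponent $1/2$ at every point. Suppose that the Hessian at some stationary point has eigenvalues of both signs. Then $\|g_k\|\to0$ along all runs if and only if $W_k/\log k\to\infty$.*

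*Proof* Sufficiency follows from Corollary 1. For necessity, restrict $F$ to a surface through that stationary point $\bar x$ on which the Hessian is indefinite. The Morse lemma gives a local parametrization $J$ of the surface with $F(J(t,y))=F(\bar x)+t^2-y^2$. Since $\bar x$ is stationary, $\|\nabla_{\mathcal M}F(J(p))\|\asymp\|p\|$ near $0$.

Apply Lemma 6 with $h(t)=t^2$, $\psi(r)=\sqrt r$, a small $b$ and a large $K$. By (5), the points $J(p_k)$ satisfy the hypotheses of Lemma 5(a). They form a run whose gradients do not tend to zero. ∎

In the rest of this section, $\mathcal M$ is a compact connected real analytic Riemannian manifold, and $F$ is real analytic and nonconstant. We call a connected component of a level set *mixed* if it contains both stationary and non-stationary points. There are finitely many mixed components, because $F$ has finitely many critical values and each level set has finitely many components.

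Let $Z\subset\{F=c\}$ be mixed. Choose a compact subanalytic neighborhood $U$ of $Z$ with $U\cap\{F=c\}=Z$. For small $r>0$, define
$$\omega(r)=\min\{\|\nabla_{\mathcal M}F(x)\|:x\in U,\ F(x)=c+r\}>0 .$$
We use two standard facts about globally subanalytic sets [6]. Minimizers can be selected subanalytically, and subanalytic functions of one variable have convergent Puiseux expansions at $0^+$. Hence $\omega(r)\asymp r^{\theta_Z}$ for some rational $\theta_Z\ge0$. Moreover, there is a $C^1$ curve $\chi$ in $U$, a *talweg* in the terminology of [4], such that for small $r>0$

$$F(\chi(r))=c+r,\qquad\|\nabla_{\mathcal M}F(\chi(r))\|\le Ar^{\theta_Z},\qquad\|\chi'(r)\|\le1/r.\tag{16}$$

Łojasiewicz's inequality gives $\theta_Z<1$. We also have $\theta_Z\ge1/2$. Indeed, since $Z$ is connected, some stationary $\bar x\in Z$ is a limit of non-stationary points of $Z$, and hence of points with $F>c$. Along unit-speed gradient ascent from these points, $(F-c)^{1-\theta_Z}$ grows at a rate bounded away from zero for a fixed short time. Comparison with $F-c\le A\operatorname{dist}(\cdot,\bar x)^2$ gives $1/(1-\theta_Z)\ge2$.

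Let $\theta_F$ be the largest of the numbers $\theta_Z$. It is the least exponent that $F$ has at all points of all mixed components.

**Lemma 7** *Suppose that the stationary set of $F$ has codimension at least two, and let $Z,c,\chi$ be as above. There are $A,\epsilon_0>0$ such that, for every small $r>0$, some $(A/r)$-Lipschitz curve $\Gamma_r:[r/2,r]\to\mathcal M$ satisfies*
$$F(\Gamma_r(t))=c+t,\qquad\Gamma_r(r)=\chi(r),\qquad\Gamma_r(r/2)=\chi(r/2),\qquad\|\nabla_{\mathcal M}F(\Gamma_r(3r/4))\|\ge\epsilon_0 .$$

*Proof* We use resolution of singularities [3,8]. It provides a compact analytic manifold $\tilde{\mathcal M}$ and an analytic map $\pi:\tilde{\mathcal M}\to\mathcal M$ that is a diffeomorphism over $\{F\ne c\}$. Around each of its zeros, $\tilde F=F\circ\pi-c$ is a monomial $\pm u_1^{a_1}\cdots u_n^{a_n}$ in suitable coordinates. Fix a metric on $\tilde{\mathcal M}$, and identify points off the level $c$ with their lifts. For a small $r_0>0$, finitely many open coordinate cubes of this kind, each relatively compact in its chart, cover $\{|\tilde F|\le r_0\}$.

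*Step 1: moving within a level.* Let $0<r<r_0$. Intersect $\{\tilde F=r\}$ with one cube, and fix the signs of the $u_i$ with $a_i>0$. Two points of such a piece can be joined within it by interpolating these coordinates geometrically and the others linearly. Every coordinate is monotone along this path, so its length is bounded independently of $r$.

The pieces are relatively open, and their number is bounded. Therefore any two points in one component of $\{\tilde F=r\}$ are joined in it by a path of length at most $A$, independently of $r$.

*Step 2: moving between levels.* In each cube, choose $i$ with $a_i>0$. The vector field $Y=a_i^{-1}u_i\,\partial/\partial u_i$ satisfies $Y\tilde F=\tilde F$. A partition of unity yields a smooth field on $\tilde{\mathcal M}$ with the same property on $\{|\tilde F|\le r_0\}$. Within this region, its flow $\Theta_\lambda$ multiplies $\tilde F$ by $\exp(\lambda)$.

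Let $\Omega$ be the component of $\{c<F<c+r_0\}$ that contains $\chi(r)$ for small $r$, and put $\Omega_r=\Omega\cap\{F=c+r\}$. The flow identifies $\Omega$ with $\Omega_r\times(0,r_0)$. In particular, $\Omega_r$ is connected.

*Step 3: points with a large gradient.* The closed subset $Z'=Z\cap\overline\Omega$ of $\mathcal M$ is nonempty, because it contains $\chi(0^+)$. Suppose that it is contained in the stationary set $S$. Given $x\in Z'$, take a small connected open neighborhood $O$ of $x$ on which $F<c+r_0$ and which meets $\{F=c\}$ only in $Z$. Then $O\cap\partial\Omega\subset Z'\subset S$.

As $S$ is an analytic set of codimension at least two, $O\setminus S$ is connected and dense in $O$. It meets $\Omega$ and avoids $\partial\Omega$, so it lies in $\Omega$. Hence $O\subset\overline\Omega$. Thus $Z'$ is open and closed in $Z$, and $Z=Z'\subset S$. This contradicts the fact that $Z$ is mixed.

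So $Z'$ contains a non-stationary point. Use $F-c$ as a coordinate in a small cube around it. The half-cube $\{F>c\}$ lies in $\Omega$. Consequently, for every small $t>0$ there is $\zeta(t)\in\Omega_t$ whose gradient norm is at least a fixed $\epsilon_0>0$.

*Step 4: the curve.* By Steps 1 and 2, there is an $A$-Lipschitz path $\sigma:[0,1]\to\Omega_r\subset\tilde{\mathcal M}$ with
$$\sigma(0)=\chi(r),\qquad\sigma(1/2)=\Theta_{\log(4/3)}(\zeta(3r/4)),\qquad\sigma(1)=\Theta_{\log2}(\chi(r/2)).$$
Put $\Gamma_r(t)=\pi\big(\Theta_{\log(t/r)}(\sigma(2-2t/r))\big)$. The map $(\lambda,x)\mapsto\pi(\Theta_\lambda(x))$ has bounded derivatives on $[-\log2,0]\times\tilde{\mathcal M}$. Hence $\Gamma_r$ has all the stated properties. ∎

**Theorem 3** *Let $F$ be real analytic on a compact connected real analytic Riemannian manifold, with stationary set of codimension at least two. Let $\gamma_k=(k+1)^{-\beta}$ with $\beta\ge0$.*

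*(a) If $F$ has a mixed component, then $\|g_k\|\to0$ along all runs if and only if*
$$\beta<\frac1{1+2\theta_F}.$$

*(b) Otherwise, $\|g_k\|\to0$ along all runs if and only if $\beta\le1/2$.*

*Proof* *Sufficiency.* In both cases $\beta\le1/2$, so (10) gives $\liminf\|g_k\|=0$. Since $s_k\to0$, the set $X$ of accumulation points is connected. Hence it lies in one component $Z$ of $\{F=C^*\}$, and $Z$ contains a stationary point.

If $Z$ is not mixed, every point of $X$ is stationary, and $\|g_k\|\to0$. If $Z$ is mixed, $F$ has exponent $\theta_F$ on $X$. Then (11) holds by the computation in Corollary 1, and Theorem 1(b) applies.

*Necessity in (b).* Let $\beta>1/2$. Take a non-stationary $x_0$ and $z_k=-\mu\gamma_k^2g_k$ with $\mu\in(0,1]$. Then (7) holds with $c_0=\mu$, and the run has length at most $A\mu\sum_k\gamma_k^2$. For small $\mu$, it stays away from the stationary set.

*Necessity in (a).* Put $\theta=\theta_F$, let $\beta\ge1/(1+2\theta)$, and choose $Z$ with $\theta_Z=\theta$. Fix large numbers $\Lambda\ge1$ and $i_0$. We build $\{x_k\}$ in stages $i\ge i_0$. With $r=4^{-i}$, stage $i$ has two parts:

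1. Follow $\chi$ from the parameter $r$ to $r/2$ in $n_i=\lceil\Lambda r^{-1-2\theta}\rceil$ equal parameter steps.
2. Follow $\Gamma_{r/2}$ from $r/2$ to $r/4$ in $2\lceil\Lambda/r\rceil$ equal parameter steps.

The stage ends at $\chi(r/4)$, where the next one begins. The midpoint of its second part is an iterate with gradient norm at least $\epsilon_0$. It remains to verify (12).

The decrease $\Delta_k$ equals the parameter step, so $0<\Delta_k\le r^2/\Lambda$. Both curves are $(A/r)$-Lipschitz. By (5), $x_{k+1}=R_{x_k}(d_k)$ with
$$\|d_k\|^2\le4A^2\Delta_k^2/r^2\le4A^2\Delta_k/\Lambda .$$
For large $\Lambda$, this gives $\Delta_k\ge K\|d_k\|^2$ with the constant of Lemma 5, as well as $\|d_k\|\le\kappa$.

In the first part, $\Delta_k\asymp r^{2+2\theta}$ and $\|g_k\|\le Ar^\theta$ by (16). In the second part, $\Delta_k\asymp r^2$ and $\|g_k\|\le A$. Thus $r^2\|g_k\|^2\le A\Delta_k$ in both.

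If $i>i_0$, every index of stage $i$ satisfies $k\ge n_{i-1}\ge(4r)^{-1-2\theta}$, and hence $\gamma_k\le4r$. This proves the last inequality in (12), after decreasing $\nu$ to cover the finitely many indices of the first stage. By Lemma 5(a), $\{x_k\}$ is a run, and $\limsup\|g_k\|\ge\epsilon_0$. ∎

*Remark 5* A strict local minimizer is a component of its level set, and this component is not mixed. Its flatness therefore has no influence on the threshold in Theorem 3. The codimension hypothesis is used only for necessity in part (a).

## 7 Concluding remarks

We have determined which sequences of direction bounds preserve the conclusion $\|\nabla_{\mathcal M}F(x_k)\|\to0$ of [14], under Assumption 1, for bounded runs on KL functions. The answer is $\liminf e_kW_k>0$. This condition lies strictly between the uniform requirement (2) and Zoutendijk's condition, and it allows cases in which the iterates diverge. For an individual analytic objective satisfying the hypotheses of Theorem 3, the admissible power of degeneration is determined by the Łojasiewicz exponent on the mixed components of its level sets.

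The necessity statements concern the worst admissible directions, so a particular method may behave better. The runs of Theorem 2 satisfy the stronger conditions (8), while those of Section 6 are only shown to satisfy (7). Our proofs use $\rho_2>0$, and we make no claim about the test without the quadratic term.
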